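# A Direct Proof of Graph-Localized Coverage for Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

GLocalCP (Xu, Lu, and Giannakis, 2026) calibrates prediction sets on an evolving graph using a global threshold and a kernel-based local correction. Its main theorem gives an explicit $O(N^{-1/2})$ bound on the kernel-weighted coverage error, at every anchor point and along every stream of $N$ queries. The original proof bounds the norm of a state in a Hilbert space and then converts that bound into a pointwise one. We give a proof that needs neither the space nor the state. The anchor is appended to the stream as one extra point, weighted by minus its accumulated error, and the definition of a positive-definite kernel is applied once. One line of scalar algebra then gives both the localized and the marginal guarantee, with the original constant. The same line covers nonzero initial thresholds. We also show that positive definiteness cannot be weakened to positivity on a bounded number of points.

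## 1 Introduction

Conformal prediction (CP) turns the output of a graph neural network into a set of plausible labels. When nodes and edges arrive over time, online CP keeps the long-run error rate near a target by adjusting a threshold after each query (Gibbs and Candès, 2021). The errors may nevertheless concentrate in one region of the representation space. Xu, Lu, and Giannakis (2026) address this with GLocalCP, which shares each round's feedback among similar queries through a kernel. Their main result, Theorem 4.1, bounds the resulting local calibration gap without any distributional assumption.

Their proof follows the standard two-stage route for such guarantees (Vovk, 2007; Angelopoulos, Jordan, and Tibshirani, 2025; Ramalingam, Kiyani, and Roth, 2025). The first stage represents the calibration state as a vector and shows that its squared norm grows at most linearly. The second extracts the coverage error from that vector. For GLocalCP this involves a reproducing kernel Hilbert space (RKHS), a direct sum, a potential lemma, the reproducing property, and the Cauchy–Schwarz inequality.

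At a given anchor, however, the theorem concerns only the kernel values among $N+1$ points. By hypothesis these values define a nonnegative quadratic form. We exhibit one weight vector at which the form already contains both the local error and the thresholds that the algorithm used.

This paper makes three contributions.

- We prove the localized and marginal guarantees together, under the original assumptions and with the original constant. The complete proof is Appendix B.1. It has no auxiliary lemma and cites no result.
- We extend the explicit bound to an arbitrary initial threshold. The original analysis starts from zero, whereas the original experiments use a warm start.
- We show that the one structural fact the proof uses, positivity of the kernel on arbitrarily many points, cannot be replaced by positivity on any fixed number of points.

## 2 Problem Formulation and Preliminaries

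At round $n$, an encoder maps a node or edge query on the current graph to a representation $\mathbf z_n$ in $\mathcal Z:=\{\mathbf z\in\mathbb R^d:\|\mathbf z\|_2\le1\}$. Each candidate label $y$ receives a nonconformity score $s(\mathbf z_n,y)\in[0,1]$. An uncertainty scale $r_n\in[\gamma_r,1]$, with $\gamma_r>0$, is computed before the true label $y_n$ is revealed. The scaled score of the true label therefore satisfies

$$
S_n:=s(\mathbf z_n,y_n)/r_n\in[0,B_S],\qquad B_S:=1/\gamma_r .
$$

Nothing else is assumed about the graphs, the queries, or the labels.

The kernel $k$ on $\mathcal Z$ is fixed and symmetric, with $k(\mathbf z,\mathbf z)=1$. It is *positive definite*, which means that

$$
\sum_{i,j}w_iw_j\,k(\mathbf x_i,\mathbf x_j)\ge0 \tag{1}
$$

for every finite list of points $\mathbf x_i\in\mathcal Z$, repetitions allowed, and all real weights $w_i$.

### 2.1 The GLocalCP Update

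Fix a target miscoverage level $\alpha\in(0,1)$ and a step size $\eta>0$. GLocalCP uses the threshold $t_n:=q_n+g_n(\mathbf z_n)$ and outputs $\mathcal C_n:=\{y:s(\mathbf z_n,y)/r_n\le t_n\}$. It then receives the feedback

$$
\epsilon_n:=\mathbb I\{y_n\notin\mathcal C_n\}-\alpha=\mathbb I\{S_n>t_n\}-\alpha
$$

and sets $q_{n+1}=q_n+\eta\epsilon_n$ and $g_{n+1}=g_n+\eta\epsilon_nk(\cdot,\mathbf z_n)$, starting from $g_1=0$. Written out, the threshold is

$$
t_n=q_1+\eta\sum_{i<n}\epsilon_i\bigl(1+k(\mathbf z_i,\mathbf z_n)\bigr). \tag{2}
$$

As in the original analysis, $q_1=0$ unless stated otherwise.

**Objectives.** We seek to bound the marginal error $|N^{-1}\sum_{n\le N}\epsilon_n|$ and, at every anchor $\mathbf z\in\mathcal Z$, the local calibration gap

$$
E_N(\mathbf z):=\left|\frac{\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)\,\mathbb I\{y_n\notin\mathcal C_n\}}{\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)}-\alpha\right|
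=\left|\frac{\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)\,\epsilon_n}{\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)}\right| .
$$

With $M_\alpha:=\max\{\alpha,1-\alpha\}$, both bounds use the constant

$$
C:=\frac{\sqrt{2\eta(1-\alpha)B_S+2\eta^2M_\alpha^2}}{\eta}. \tag{3}
$$

**Existing proofs of pathwise localized coverage.** The simplest earlier argument known to us is the norm-growth argument described in Section 1. Ramalingam et al. (2025) and Angelopoulos et al. (2025) give it for finitely many groups, where the error of each group is read from a coordinate of the iterate. With a general kernel there are no such coordinates. One must first represent $k$ as an inner product and afterwards pass from a norm to a function value, as Vovk (2007) and Xu et al. (2026) do. Appendix A gives further credits.

## 3 Marginal and Graph-Localized Calibration

The next two statements are Theorems 3.1 and 4.1 of Xu et al. (2026). The first is given with the explicit constant from their appendix.

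**Theorem 3.1 (Marginal calibration).** *For every stream and every $N\ge1$,*

$$
\left|\frac1N\sum_{n=1}^N\mathbb I\{y_n\notin\mathcal C_n\}-\alpha\right|\le\frac{C}{\sqrt N}.
$$

**Theorem 3.2 (Graph-localized calibration).** *Suppose in addition that $k\ge k_{\min}>0$ on $\mathcal Z\times\mathcal Z$. For every stream and every $N\ge1$,*

$$
\sup_{\|\mathbf z\|_2\le1}E_N(\mathbf z)\le\frac{\sqrt{2\eta(1-\alpha)B_S+2\eta^2M_\alpha^2}}{\eta\,k_{\min}\sqrt N}.
$$

Both are proved in Appendix B.1. The idea is to give query $n$ the weight $\epsilon_n$ in (1), and to give the anchor the weight $-L$, where $L$ is the numerator of its local gap. The anchor then contributes exactly $-L^2$. Once the squared total error is added, the remaining off-diagonal terms reproduce the thresholds (2).

The proof uses only $\mathbf z_n\in\mathcal Z$ and $S_n\in[0,B_S]$. It therefore applies to node and edge queries alike, to any dependence among them, and to any uncertainty scale in $[\gamma_r,1]$.

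## 4 Beyond the Original Assumptions

### 4.1 Warm Starts

In practice $q_1$ is chosen from a calibration prefix. This only shifts the scores and thresholds in the proof.

**Proposition 4.1 (Arbitrary initial threshold).** *For any $q_1\in\mathbb R$, Theorems 3.1 and 3.2 hold with $(1-\alpha)B_S$ replaced by*

$$
A:=\max\{(1-\alpha)(B_S-q_1),\ \alpha q_1\}.
$$

*In particular, they hold unchanged whenever $\alpha\le1/2$ and $q_1\in[0,B_S]$.*

The proof is in Appendix B.2.

### 4.2 The Role of Positive Definiteness

One might hope for a still more elementary proof that uses only the bounds $k_{\min}\le k\le1$, or relations among a few points at a time. The next result rules this out.

**Proposition 4.2 (Positivity on boundedly many points is insufficient).** *Let $m\ge2$, $\alpha=1/2$, and $\eta>0$. There is a symmetric function $k$ with $k(\mathbf z,\mathbf z)=1$ and $1/4\le k\le1$ that satisfies (1) for all lists of at most $m$ points, and a stream with scores in $[0,B_S]$, such that*

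$$
E_N(\mathbf z)\ge\frac{m-1}{8m^2}
$$

*for every $\mathbf z\in\mathcal Z$ and every positive multiple $N$ of $2m$.*

The proof is in Appendix B.3. Every proof of Theorem 3.2 must thus rely on (1) for arbitrarily long lists. Ours uses one such instance for each anchor and horizon. Neither proposition is needed for the two theorems.

## 5 Comparison with the Norm-Growth Proof

Table 1 sets the two arguments side by side. It omits the computation of $k_{\min}$ for particular kernels in Xu et al. (2026), since the theorem takes $k_{\min}$ as a hypothesis.

| Step of the norm-growth proof | In Appendix B.1 |
|---|---|
| Represent $k$ as an inner product, through an RKHS or a factorization of the Gram matrix | Not needed |
| Build a joint state in $\mathbb R\oplus\mathcal H_k$ and write thresholds as inner products | Not needed |
| Derive a one-step norm recursion and telescope it | Split one symmetric double sum |
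| Bound the product $\epsilon_nt_n$ | Retained |
| Express the errors through the final state and project onto its components | Not needed |
| Apply the reproducing property and Cauchy–Schwarz | Choose the weight $-L$ in (1) |

*Table 1: The steps of the earlier proof and their counterparts here.*

The two proofs rest on the same quadratic quantity. Our double sum equals the squared norm of the earlier state divided by $\eta^2$, and the weight $-L$ comes from the completion of the square that underlies Cauchy–Schwarz. The simplification is that this weight can be inserted directly into the hypothesis (1). The two stages then merge into one computation, and the representation theorem on which both relied is no longer required.

## 6 Conclusion

The calibration guarantees of GLocalCP follow from one instance of the definition of a positive-definite kernel, together with the sign of the coverage feedback. The argument uses only finite sums of real numbers, preserves the original constant, and accommodates warm starts.

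# Appendix

## A Related Work

**Localized online CP.** The scalar feedback rule goes back to Gibbs and Candès (2021). Zecchin and Simeone (2024) use a threshold consisting of a constant plus a kernel expansion, with regularization and decreasing step sizes. Recursion (2) is its unregularized, constant-step form. Their localized guarantee is for i.i.d. data. Pathwise guarantees for finitely many groups were obtained independently by Ramalingam et al. (2025) and Angelopoulos et al. (2025). Liu, Dobriban, and Orabona (2026) derive marginal coverage by another route, through a linearized regret bound and its Fenchel conjugate. The bound on $\epsilon_nt_n$ that we use is standard in this literature and appears in Xu et al. (2026).

**Quadratic potentials and kernel calibration.** Controlling a squared norm through the sign of a cross term is the idea of Blackwell (1956) and of the perceptron analysis of Novikoff (1962). Defensive forecasting applies it to kernel-weighted residuals (Vovk, Takemura, and Shafer, 2005; Vovk, 2007; Perdomo and Recht, 2025), and Dwork et al. (2024) develop that approach for evolving graphs. Our splitting of the double sum by time is the scalar form of this classical identity. The closest kernel argument is that of Vovk (2007, Theorems 1 and 2), which concerns a different algorithm. It first bounds a feature-space norm and then applies the reproducing property (Aronszajn, 1950) and Cauchy–Schwarz. Bordering a Gram matrix by one point and optimizing that point's weight is the textbook Schur-complement device. We claim only its use to shorten this proof.

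## B Proofs

### B.1 Proof of Marginal and Graph-Localized Calibration

*Proof of Theorems 3.1 and 3.2.* Fix $\mathbf z\in\mathcal Z$ and put

$$
D:=\sum_{n=1}^N\epsilon_n,\qquad L:=\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)\,\epsilon_n .
$$

Apply (1) to the points $\mathbf z_1,\dots,\mathbf z_N,\mathbf z$ with weights $\epsilon_1,\dots,\epsilon_N,-L$. The terms involving the last point total $-2L^2+L^2=-L^2$. Adding $D^2+L^2$ to both sides gives the first step of

$$
D^2+L^2\;\le\;\sum_{i,n=1}^N\epsilon_i\epsilon_n\bigl(1+k(\mathbf z_i,\mathbf z_n)\bigr)\;=\;2\sum_{n=1}^N\Bigl(\epsilon_n^2+\frac{\epsilon_nt_n}{\eta}\Bigr)\;\le\;NC^2. \tag{4}
$$

For the equality, each diagonal term is $2\epsilon_n^2$, and the pairs $i<n$, each occurring twice, are summed by (2). For the last step, $|\epsilon_n|\le M_\alpha$. Also, $\epsilon_n$ is positive when $t_n<S_n$ and negative otherwise, so $\epsilon_nt_n\le\epsilon_nS_n\le(1-\alpha)B_S$.

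Hence $|D|$ and $|L|$ are at most $C\sqrt N$. The marginal error is $|D|/N$, which proves Theorem 3.1. If $k\ge k_{\min}>0$, then $E_N(\mathbf z)\le|L|/(Nk_{\min})$, which proves Theorem 3.2. $\square$

### B.2 Proof of the Warm-Start Bound

*Proof of Proposition 4.1.* By (2), the equality in (4) holds with $t_n-q_1$ in place of $t_n$. The same sign observation gives

$$
\epsilon_n(t_n-q_1)\le\epsilon_n(S_n-q_1)\le A,
$$

because $\epsilon_n\in\{1-\alpha,-\alpha\}$ and $0\le S_n\le B_S$. The rest of the proof is unchanged. If $\alpha\le1/2$ and $0\le q_1\le B_S$, then $A\le(1-\alpha)B_S$. $\square$

### B.3 Proof that Positivity on Boundedly Many Points Is Insufficient

*Proof of Proposition 4.2.* Partition $\mathcal Z$ into nonempty cells numbered $1,\dots,2m$, and let $\sigma_a:=(-1)^{a+1}$. For $\mathbf z$ in cell $a$ and $\mathbf z'$ in cell $b$, define

$$
k(\mathbf z,\mathbf z'):=\frac{1+G_{ab}}2,\qquad G_{ab}:=\frac{(m+1)\,\mathbb I\{a=b\}-\sigma_a\sigma_b}{m}.
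$$

Here $G_{aa}=1$, and $|G_{ab}|=1/m$ for $a\ne b$. So $k$ is symmetric, has unit diagonal, and takes values in $[1/4,1]$.

Given at most $m$ weighted points, add up the weights within each cell. The resulting vector $w\in\mathbb R^{2m}$ has at most $m$ nonzero entries, so $(\sigma^\top w)^2\le m\|w\|_2^2$ and $w^\top Gw\ge0$. The form in (1) equals $\frac12\bigl((\sum_aw_a)^2+w^\top Gw\bigr)$ and is therefore nonnegative.

Let the queries visit cells $1,\dots,2m$ cyclically, with $S_n=B_S$ for odd $n$ and $S_n=0$ for even $n$. We show by induction that $\epsilon_n=(-1)^{n+1}/2$. Suppose this holds before round $n$. The current cell has been visited $c_n:=\lfloor(n-1)/(2m)\rfloor$ times before, so (2) gives

$$
\frac{t_n}\eta=\frac32\sum_{i<n}\epsilon_i+(-1)^nu_n,\qquad u_n:=\frac{n-1-(m+1)c_n}{4m}\ge0 .
$$

For odd $n$ the sum is $0$, so $t_n\le0<S_n$ and $\epsilon_n=1/2$. For even $n$ the sum is $1/2$, so $t_n>0=S_n$ and $\epsilon_n=-1/2$. This completes the induction.

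Finally, let $N=2mc$ and let $\mathbf z$ lie in cell $a$. Then $\sum_{n\le N}\epsilon_n=0$, and

$$
\sum_{n=1}^Nk(\mathbf z,\mathbf z_n)\,\epsilon_n=\sigma_a\,\frac{(m+1)c-N}{4m}=-\sigma_a\,\frac{(m-1)N}{8m^2}.
$$

The denominator of $E_N(\mathbf z)$ is positive and at most $N$, which gives the stated bound. $\square$
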